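# Key Capacity of Gaussian Foil PUFs for Small Holes: ε-Entropy and a Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tamper protection foil based on a Physical Unclonable Function (PUF) protects its key because drilling through it destroys PUF cells. We ask how much key one destroyed cell is worth when the hole is small and an analog attacker reads the surviving cells without noise. We use the model of Maringer and Hiller: independent Gaussian cells, Gaussian noise, independent erasures and blocklength tending to infinity. We optimize over all helper data algorithms. Let $s$ be the signal-to-noise ratio (SNR) and $\theta$ the relative hole size. As $\theta\to0$, the key capacity per destroyed cell equals the $\varepsilon$-entropy of the PUF response at an accuracy of $\sqrt{2\ln(1/\theta)}$ noise standard deviations, up to an additive error that vanishes uniformly in $s$. For fixed $s$ it decays like $\theta^{1/s}$ times a power of $\ln(1/\theta)$, and we characterize the leading constant by a variational formula. The zero leakage construction used so far achieves at most $\theta^{4/s-o(1)}$, whatever its input quantizer. We also determine the exponent that two-way communication would achieve.

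## 1 Introduction

A foil PUF [IOK+18] encloses a device in a mesh of electrodes and derives a key from their capacitances. An attacker who opens the foil loses the cells around the hole but can measure the others. The secrecy of the key therefore rests on the destroyed cells.

Maringer and Hiller [MH25] model this as key generation from a Gaussian source with two kinds of attackers. The *digital attacker* obtains the device's own noisy readings, except on a fraction $p_d$ of the cells. With fine quantization, each destroyed cell is then worth $\frac12\ln(1+s)$ nats of key, however small the hole is. The *analog attacker* additionally obtains the noise-free values, except on a fraction $p_a\ge p_d$. For this attacker, [MH25] gives a lower bound and reuses the digital capacity as an upper bound.

The attacker chooses the drill, so it is natural to ask whether a destroyed cell keeps its value as the hole shrinks. We show that it does not, and we determine how its value decays. The relevant measure of hole size is
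$$\theta=\frac{p_d}{1-p_a+p_d}.$$
Any uncertainty that the device has about a cell is paid for on almost all cells, while secrecy is earned on only a few. The helper data must therefore leave only candidates that the device confuses with probability at most about $\theta$. This turns key generation into a packing problem on the real line. Its dual covering problem defines the $\varepsilon$-entropy.

### 1.1 Related Works

Ahlswede and Csiszár [AC93] express the one-way key capacity as an optimization over two auxiliary variables. Gaussian auxiliaries solve it when the attacker's observation is jointly Gaussian with the source [WO10, LCV16], which is not the case here.

The closest work besides [MH25] is that of Gohari, Günlü and Kramer [GGK20]. For finite alphabets and an erasure attacker, they show that the one-way capacity vanishes exactly when the erasure probability is at most one minus the contraction coefficient of the legitimate channel. The Gaussian channel has coefficient one, so this criterion yields no upper bound for the foil. Our converse applies it locally and pays for the localization. The general upper bounds of [MW99, GA10] also hold for two-way communication. By Theorem 5 below, no such bound has the correct exponent.

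The $\varepsilon$-entropy goes back to Kolmogorov, and we use a form studied in [PR71]. The packing–covering duality in Section 5.2 is the interval graph case of entropy splitting for perfect graphs [CKLMS90]. The helper data obtained from it generalizes the constructions of [LT03, GSVL16]. Lemma 4 is a uniform version of the high-SNR equivocation formula of [ABAK14]. Minimum distance also governs the entropy-constrained Gaussian channel [GST26], where the input distribution can be chosen and there is no attacker.

### 1.2 Main Results

Let $C$ be the key capacity per cell against the analog attacker in the model of Section 4. Put $L=\ln(1/\theta)$, and let $\mathsf H(r)$ be the $\varepsilon$-entropy of a standard Gaussian at accuracy $r$. We prove the following.

- Converse and achievability bounds on $C/p_d$ in terms of $\mathsf H$, valid for all $s$ and $\theta$ (Theorems 1 and 2).
- $C/p_d=\mathsf H\big(\sqrt{2L/s}\big)+o(1)$ as $\theta\to0$, uniformly in $s>0$ (Corollary 1).
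- The value of $C$ up to a factor $1+o(1)$ whenever $\theta\to0$ and $s$ has a limit in $(0,\infty]$ (Theorem 3). For fixed $s$,
$$\frac{C}{p_d}\sim\kappa(s)\sqrt{\frac{\pi s}{L}}\Big(\frac{4L}{\pi}\Big)^{\frac1{2s}}\theta^{1/s}.\tag{1}$$
Here $\kappa(s)\in(0,1]$ is the value of a variational problem, and $\kappa(s)\to1$ as $s\to\infty$.
- For fixed $s$ and $\theta\to0$, the rate of the zero leakage construction in [MH25] is at most $p_d\,\theta^{4/s-o(1)}$ (Theorem 4).
- For fixed $s$ and $\theta\to0$, the two-way key capacity is $p_d\,\theta^{(\sqrt{1+1/s}-1)/2+o(1)}$ (Theorem 5).

### 1.3 Outline

Section 2 recalls the known bounds, Section 3 collects tools, and Section 4 specifies the model. Section 5 proves the $\varepsilon$-entropy bounds and Section 6 the exact asymptotics. Section 7 compares the capacity with zero leakage quantization and with two-way protocols. Section 8 concludes.

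## 2 State of the Art

Let $X$ be the response of a cell at enrollment and $Y$ its noisy reading at reconstruction. An input quantizer divides the line into finitely many intervals with left endpoints $q_j$ and probabilities $p_j$. Let $S$ be the index of the interval containing $X$. The zero leakage helper data of [GSVL16] is
$$W=\frac{F_X(X)-F_X(q_S)}{p_S},\tag{2}$$
where $F_X$ is the distribution function of $X$. It is uniform on $[0,1]$ and independent of $S$. Responses with the same helper data are called *sibling points*.

The device computes an estimate $\widetilde S$ from $(Y,W)$. According to [MH25], the rate
$$(1-p_a+p_d)\,I(S;\widetilde S|W)-(1-p_a)H(S)\tag{3}$$
is achievable against the analog attacker. The upper bound given there is $p_d\max I(S;\widetilde S|W)$, whose counterpart without quantization is $\frac{p_d}{2}\ln(1+s)$.

## 3 Preliminaries

### 3.1 Notation

Information is measured in nats, except in Table 1. We write $G$ for a standard Gaussian variable, $\varphi$ for its density, $Q$ for its tail function and $h_b$ for the binary entropy. The relation $f\sim g$ means $f/g\to1$.

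The function
$$\operatorname{Ent}(x,y)=x\ln\frac{x+y}{x}+y\ln\frac{x+y}{y}$$
is nondecreasing in both arguments and homogeneous of degree one. Since $\int e^{-t}\ln(1+e^{2t})\,dt=\int_0^\infty\ln(1+v^{-2})\,dv=\pi$, a shift of $t$ gives
$$\int_{\mathbb R}\operatorname{Ent}(xe^t,ye^{-t})\,dt=2\pi\sqrt{xy}.\tag{4}$$

If $M$ is integer valued and $\mathbb E|M|\le\mu\le\frac12$, comparison with the distribution $\frac{1-\mu}{1+\mu}\mu^{|i|}$ gives
$$H(M)\le\mu\big(\ln(1/\mu)+3\big).\tag{5}$$

### 3.2 The Gaussian Channel on an Interval

Define
$$\omega(a)=\int\frac{2\varphi(y-a)\varphi(y+a)}{\varphi(y-a)+\varphi(y+a)}\,dy=e^{-a^2/2}\int\frac{\varphi(y)}{\cosh(ay)}\,dy .$$
This function decreases strictly from $1$ to $0$ on $[0,\infty)$. The density $a/(\pi\cosh ay)$ has variance $\pi^2/(4a^2)$. Jensen's inequality and $\varphi\le\varphi(0)$ therefore yield
$$\frac{\pi\varphi(a)}{a}e^{-\pi^2/(8a^2)}\le\omega(a)\le\frac{\pi\varphi(a)}{a}.\tag{6}$$
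Throughout, $\varepsilon$ is defined by $\omega(\varepsilon)=\theta$. As $\theta\to0$, (6) gives
$$\theta\sim\frac{\pi\varphi(\varepsilon)}{\varepsilon},\qquad\varepsilon^2\sim2L,\qquad\omega(\varepsilon+a/\varepsilon)\sim e^{-a}\theta\quad\text{for fixed }a.\tag{7}$$

We use the following result of Ordentlich and Polyanskiy [OP22]. For a channel with finitely many inputs and output densities $f_x$, every Markov chain $V-X-Y$ satisfies $I(V;Y)\le\eta I(V;X)$, where
$$1-\eta=\inf_{x,x'}\ \inf_{0<t<1}\int\frac{f_xf_{x'}}{tf_x+(1-t)f_{x'}} .$$

**Lemma 1.** *Let $X$ lie in an interval of length $2a$, and let $V$ have finite entropy. Let $Y=X+N$, where $N\sim\mathcal N(0,1)$ is independent of $(V,X)$. Then $I(V;X|Y)\ge\omega(a)I(V;X)$.*

*Proof.* For two Gaussian densities of variance one, the integral above is convex in $t$ and symmetric about $\frac12$. Its infimum is thus $\omega(|x-x'|/2)\ge\omega(a)$. Let $X_k\to X$ be finite quantizations within the interval. Then
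$$I(V;X_k+N)\le(1-\omega(a))I(V;X_k)\le(1-\omega(a))I(V;X).$$
By lower semicontinuity, the same bound holds for $I(V;Y)=I(V;X)-I(V;X|Y)$. ∎

### 3.3 The ε-Entropy

For $r>0$ define the nonincreasing function
$$\mathsf H(r)=\inf\{I(G;T):|G-T|\le r\text{ almost surely}\}.$$

Upper bounds come from coverings. Let $q$ be a probability measure on a family of sets, and let $\beta(x)>0$ be the probability that the random set contains $x$. Given $X$, draw a set $J$ from $q$ conditioned on containing $X$. The conditional law of $J$ has divergence $\ln(1/\beta(X))$ from $q$, so
$$I(X;J)\le\mathbb E\ln(1/\beta(X)).\tag{8}$$

**Lemma 2.**

1. $0\le\mathsf H(r)-\ln\frac{\sqrt{2\pi e}}{2r}\le\frac12\ln(1+r^2/3)$.
2. $\mathsf H(r)\le(2\pi+o(1))Q(r)$ *as* $r\to\infty$.
3. $\sup_{r>0}\,[\mathsf H(r)-\mathsf H((1+\gamma)r)]\to0$ *as* $\gamma\downarrow0$.

*Proof.* 1. The lower bound follows from $h(G|T)\le\ln2r$. For the upper bound, let $T$ be $G$ plus independent noise that is uniform on $[-r,r]$.

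2. Apply (8) to intervals $[c-r,c+r]$ whose center is logistic, with $q(c>z)=1/(1+e^{2rz})$. Then
$$\beta(x)=\frac{1-e^{-4r^2}}{(1+e^{2r(x-r)})(1+e^{-2r(x+r)})}.$$
Write $|G|=r+t/r$. The density of $t$ is at most $2e^{-t}\varphi(r)/r$, and
$$\ln(1/\beta(G))\le\ln(1+e^{2t})+O(e^{-2r^2}).\tag{9}$$
Integrating gives the claim, since $Q(r)\sim\varphi(r)/r$.

3. For $r<r_0$, part 1 bounds the difference by $\ln(1+\gamma)+r_0^2/6$. It remains to treat $r\ge r_0$ for fixed $r_0$.

The density of $G/(1+\gamma)$ is at most $(1+\gamma)\varphi$. Hence there is an event $A$ of probability $1/(1+\gamma)$, conditioned on which $G$ has that density. On $A$, use a nearly optimal $T$ of accuracy $r$ for this conditional law. Off $A$, put $T=2rM$, where $M$ is the integer nearest to $G/(2r)$. Comparing the law of $M$ with $2^{-|i|}/3$ gives
$$\mathsf H(r)\le\mathsf H((1+\gamma)r)+h_b\Big(\frac{\gamma}{1+\gamma}\Big)+\mathbb E\big[1_{A^c}\ln(3\cdot2^{|M|})\big].$$
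Since $|M|\le|G|/r_0$, the last term tends to zero uniformly by Cauchy–Schwarz. ∎

## 4 The Foil PUF and the Attacker Model

We scale the noise variance to one. The cells are independent, with $X\sim\mathcal N(0,s)$ and $Y=X+N$ for an independent $N\sim\mathcal N(0,1)$. In the notation of [MH25], $s=\sigma_P^2/\sigma_N^2$. Let $0<p_d\le p_a<1$. For each cell the attacker obtains
$$Z=\begin{cases}(X,Y)&\text{with probability }1-p_a,\\ Y&\text{with probability }p_a-p_d,\\ \text{an erasure}&\text{with probability }p_d.\end{cases}$$
As in [MH25], the case is selected independently of everything else, including the helper data. We put $\alpha=1-p_a+p_d$, so that $p_d=\alpha\theta$.

**Definition 1.** A *helper data algorithm* (HDA) maps $X^n$, possibly at random, to a key $K$ in a finite set $\mathcal K$ and to public helper data $F$, which may be real valued. It reconstructs $K$ from $(Y^n,F)$. A rate $R$ is *achievable* if there are HDAs with $\frac1n\ln|\mathcal K|\to R$ for which both of the following tend to zero:

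- the probability of a reconstruction error;
- the variational distance between $P_{KFZ^n}$ and $P_K^{\rm unif}P_{FZ^n}$.

The *key capacity* $C$ is the supremum of the achievable rates.

Define
$$\Delta(V|U)=\theta I(V;X|U)-I(V;X|Y,U).$$
The next lemma is the formula of [AC93]. We recall the argument because our alphabets are continuous.

**Lemma 3.** *We have $C/p_d=\theta^{-1}\sup\Delta(V|U)$. The supremum is over all pairs $(U,V)$ generated from $X$, with $V$ discrete and of finite entropy.*

*Proof.* For such a pair,
$$I(V;Y|U)-I(V;Z|U)=\alpha I(V;Y|U)-(1-p_a)I(V;X|U)=\alpha\Delta(V|U).$$

For achievability, publish $U^n$ and a random bin index of $V^n$ of rate slightly above $H(V|Y,U)$. Then hash $V^n$ to a key of rate slightly below $H(V|Z,U)-H(V|Y,U)$. Random binning and the leftover hash lemma (see [HTW16]) only require the weak law of large numbers for the conditional information densities of $V$. These are integrable because $H(V)<\infty$.

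For the converse, put $U_i=(F,Y^{i-1},Z_{i+1}^n)$. Secrecy, Fano's inequality and telescoping of the finite quantities $I(K;Y^i,Z_{i+1}^n|F)$ give
$$\ln|\mathcal K|-o(n)\le I(K;Y^n|F)-I(K;Z^n|F)=\sum_{i=1}^n\big[I(K;Y_i|U_i)-I(K;Z_i|U_i)\big].$$
Each summand is at most $\alpha\sup\Delta$, because $(U_i,K)-X_i-(Y_i,Z_i)$ is a Markov chain. ∎

**Remark 1.** In [MH25], both the decoder and the digital tap receive $\widetilde S$ instead of $Y$. The same converse then applies with $W$ included in $U$. Since $I(V;X|\widetilde S,U)\ge I(V;X|Y,U)$, our upper bounds on $C$ cover that architecture too.

If $T$ is generated from $(X,U)$ with fresh randomness, the chain rule gives
$$I(V;X|U)=I(V;T|U)+I(V;X|U,T),\qquad I(V;X|Y,U)\ge I(V;X|Y,U,T).\tag{10}$$
If $T$ is generated from $X$ alone, then $I(V;T|U)\le I(X;T)$, and hence
$$\Delta(V|U)\le\theta I(X;T)+\Delta(V|U,T).\tag{11}$$

## 5 Converse and Achievability Bounds

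### 5.1 Converse

**Theorem 1.** *For all $s>0$ and $\theta\in(0,1)$,*
$$C/p_d\le\mathsf H(\varepsilon/\sqrt s).$$

*Proof.* Generate $T$ from $X$ with $|X-T|\le\varepsilon$. Given $(U,T)$, the response lies in an interval of length $2\varepsilon$. Lemma 1 and $\omega(\varepsilon)=\theta$ show that $\Delta(V|U,T)\le0$. Now apply (11), minimize over $T$ and use Lemma 3. ∎

### 5.2 Achievability

**Theorem 2.** *Let $a>0$ be such that $\mu=2\sum_{i\ge1}Q(ia)<\frac12$. For all $s>0$ and $\theta\in(0,1)$,*
$$C/p_d\ge\mathsf H(a/\sqrt s)-\frac\mu\theta\big(\ln(1/\mu)+3\big).$$

*Proof.* Fix an integer $k\ge2$. Divide the line into segments of length $2a/k$ with probabilities $P_i$. Call a union of $k$ consecutive segments a *window*. For a subprobability distribution $q$ on the windows, let $\beta_i$ be the weight of the windows containing segment $i$, and put
$$\Phi(q)=\sum_iP_i\ln(1/\beta_i).$$
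These $q$ form a compact set under pointwise convergence. The function $\Phi$ is lower semicontinuous, and it is finite if the window starting at segment $i$ has weight $P_i$. So a minimizer exists. It has total mass one and all $\beta_i>0$. By (8), $\Phi(q)\ge\mathsf H(a/\sqrt s)$.

Mixing $q$ with a point mass on a window $I$ cannot decrease $\Phi$. Differentiating at mixing weight zero gives
$$\sum_{i\in I}P_i/\beta_i\le1\quad\text{for every window }I.\tag{12}$$
Let $\beta(x)=\beta_i$ on segment $i$, and define
$$A(x)=\int_0^x\frac{f_X(t)}{\beta(t)}\,dt,\qquad V=\lfloor A(X)\rfloor,\qquad U=A(X)-V.\tag{13}$$
The function $A$ is strictly increasing, and by (12) it increases by at most one across a window. In particular it grows at most linearly, so $H(V)<\infty$.

Put $a'=a(1-1/k)$. Every interval of length $2a'$ lies properly within a window. Hence distinct responses with the same $U$ are more than $2a'$ apart.

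The density of $A(X)$ at $A(x)$ is $\beta(x)$. Since $U$ takes values in $[0,1)$, we have $h(U)\le0$, and therefore
$$H(V|U)=\mathbb E\ln\frac{f_U(U)}{\beta(X)}=\Phi(q)-h(U)\ge\mathsf H(a/\sqrt s).$$

The sibling point nearest to $Y$ is within $2|N|$ of $X$. Its index $\widehat V$ thus satisfies $|\widehat V-V|\le|N|/a'$, so $\mathbb E|\widehat V-V|\le2\sum_{i\ge1}Q(ia')$. For large $k$, (5) bounds $H(\widehat V-V)$, and hence $H(V|Y,U)$. Finally, $\Delta(V|U)=\theta H(V|U)-H(V|Y,U)$. Apply Lemma 3 and let $k\to\infty$. ∎

**Remark 2.** With disjoint quantization intervals in place of the windows and $\beta=p_j$ on interval $j$, formula (13) reduces to (2), up to a shift modulo one. Overlapping windows enforce a minimum distance between sibling points. In exchange, $U$ need not be independent of $V$.

**Corollary 1.** *As $\theta\to0$,*
$$\sup_{s>0}\Big|\frac{C}{p_d}-\mathsf H\big(\sqrt{2L/s}\big)\Big|\to0.$$
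*If also $s/L\to\infty$, then $C/p_d=\frac12\ln\frac{\pi e\,s}{4L}+o(1)$.*

*Proof.* Take $a=(1+\gamma)\varepsilon$ in Theorem 2. The subtracted term does not depend on $s$, and by (7) it tends to zero for fixed $\gamma>0$. Combine this with Theorem 1, Lemma 2.3 and $\varepsilon\sim\sqrt{2L}$. The second claim follows from Lemma 2.1. ∎

At high SNR the analog measurement thus costs $\frac12\ln\ln(1/\theta)+O(1)$ nats per destroyed cell.

Table 1 evaluates the bounds for the foil of [MH25], using Lemma 2.1. The achievability column uses $a=4.1,\ 4.7,\ 5.2$. The converse column uses $\varepsilon\ge2.70,\ 3.40,\ 3.99$, which follow from (6).

**Table 1:** Bounds on $C/p_d$ in bits per destroyed cell, for $\sigma_P=2241$ and $\sigma_N=129$.

| $\theta$ | Achievability (Theorem 2) | Converse (Theorem 1) | $\frac12\log_2(1+s)$ |
|---|---|---|---|
| $10^{-2}$ | 3.05 | 3.74 | 4.12 |
| $10^{-3}$ | 2.87 | 3.41 | 4.12 |
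| $10^{-4}$ | 2.73 | 3.19 | 4.12 |

The two bounds approach each other slowly. For the larger holes evaluated in [MH25], where $\theta\approx0.11$ and $\theta\approx0.22$, Theorem 1 does not improve on the last column.

## 6 Exact Asymptotics for Small Holes

For fixed $s$, the $\varepsilon$-entropy in Corollary 1 tends to zero, so an additive estimate no longer determines $C$. We show that the key then comes from pairs of responses near $\pm\varepsilon$. Throughout this section, $r=\varepsilon/\sqrt s$.

### 6.1 Two Distant Clusters

**Lemma 4.** *Fix a compact interval $\mathcal A$. Let $X=B(\varepsilon+a/\varepsilon)$, where $(B,a)$ has an arbitrary law on $\{\pm1\}\times\mathcal A$. Put $M_\pm=\mathbb E[e^{-a}1_{\{B=\pm1\}}]$. As $\theta\to0$, uniformly over this law,*
$$H(B|Y)=2\theta\sqrt{M_+M_-}+o(\theta).$$

*Proof.* We have $H(B|Y)=\int\operatorname{Ent}(f_+,f_-)\,dy$, where $f_\pm(y)=\mathbb E[\varphi(y-X)1_{\{B=\pm1\}}]$. The identity
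$$\varphi\big(\varepsilon+(a\mp t)/\varepsilon\big)=\varphi(\varepsilon)\,e^{-a\pm t}\,e^{-(a\mp t)^2/(2\varepsilon^2)}$$
shows that $f_\pm(t/\varepsilon)\le\varphi(\varepsilon)M_\pm e^{\pm t}$. For bounded $t$, equality holds up to a uniform factor $1+o(1)$. Since $M_\pm$ are bounded, the rescaled integrand is dominated by a constant times $\operatorname{Ent}(e^t,e^{-t})$. Thus (4) gives
$$H(B|Y)=\frac{\varphi(\varepsilon)}{\varepsilon}\big(2\pi\sqrt{M_+M_-}+o(1)\big),$$
and (7) completes the proof. ∎

For $\lambda>0$ and $m\in[0,1]$ put
$$\psi_\lambda(m)=h_b(m)-2\lambda\sqrt{m(1-m)},\qquad g_\lambda(m)=\psi_\lambda(m)-\min\mathbb E\,\psi_\lambda(m').$$
The minimum is over random variables $m'\in[0,1]$ with mean $m$. It is the lower convex envelope of $\psi_\lambda$ and is attained by a two-valued $m'$. Taking $m'=m$ or $m'\in\{0,1\}$ shows that $g_\lambda\ge\max(0,\psi_\lambda)$. Since $\sqrt{m(1-m)}$ is concave, $g_\lambda(m)$ is a maximum of nonincreasing affine functions of $\lambda$. It is therefore convex and nonincreasing in $\lambda$.

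**Definition 2.** Let $\nu_s(da)=s^{-1}e^{-a/s}da$ on $\mathbb R$. A finite, compactly supported measure $\Gamma$ on triples $(a,b,m)\in\mathbb R^2\times[0,1]$ is a *pairing* if both the $a$-marginal of $m\Gamma$ and the $b$-marginal of $(1-m)\Gamma$ are at most $\nu_s$. Put
$$\kappa(s)=\frac1{2\pi}\sup_\Gamma\int g_{e^{-(a+b)/2}}(m)\,d\Gamma,\qquad\kappa(\infty)=1.$$

A triple stands for helper data that leaves the two candidates $\varepsilon+a/\varepsilon$ and $-\varepsilon-b/\varepsilon$, with probabilities $m$ and $1-m$.

### 6.2 The Capacity

**Theorem 3.** *If $\theta\to0$ and $s\to s_0\in(0,\infty]$, then*
$$\frac{C}{p_d\,\mathsf H(\varepsilon/\sqrt s)}\to\kappa(s_0).$$
*Moreover, $\mathsf H(r)\sim2\pi Q(r)$ as $r\to\infty$, and for all $s,\tau>0$,*
$$e^{-\tau/s}\Big(1-\frac4\pi(\tau+1)e^{-\tau}\Big)\le\kappa(s)\le1.\tag{14}$$
*In particular, (1) holds for every fixed $s$.*

*Proof.* **The case $s_0=\infty$.** Suppose first that $r\to\infty$, and fix $\ell,\tau>0$. For $|t|\le\tau$, assign the helper data $U=t$ to the two responses
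$$\varepsilon+(\ell+st)/\varepsilon\quad\text{and}\quad-\varepsilon-(\ell-st)/\varepsilon,$$
and let $V$ be the sign of the response. All other responses receive a discard symbol as $U$ and a constant $V$.

In the variable $t$, the two responses have densities $(1+o(1))Q(r)e^{\mp t}$. Their distance is $2(\varepsilon+\ell/\varepsilon)$, so Lemma 4 applies after a translation. Hence
$$\frac{\Delta(V|U)}{\theta Q(r)}\to\int_{-\tau}^{\tau}\big(\operatorname{Ent}(e^t,e^{-t})-2e^{-\ell}\big)\,dt.\tag{15}$$
By (4), the right side tends to $2\pi$ if we let $\ell\to\infty$ and then $\tau\to\infty$. With Theorem 1 and Lemma 2.2 we obtain
$$(2\pi-o(1))Q(r)\le C/p_d\le\mathsf H(r)\le(2\pi+o(1))Q(r).$$
Every sequence $r\to\infty$ arises in this way, for example with $s=r$. So $\mathsf H(r)\sim2\pi Q(r)$, and by monotonicity $\mathsf H$ is positive everywhere.

If instead $r$ stays bounded, then $\mathsf H(r)$ is bounded away from zero. The ratio then tends to one by Corollary 1 and Lemma 2.3. Passing to subsequences settles the case $s_0=\infty$.

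From now on $s_0<\infty$, so $r\to\infty$. Write $X=\pm(\varepsilon+a/\varepsilon)$. On either side, the law of $X$ in the variable $a$ is
$$\frac{1}{sr}\,\varphi\Big(r+\frac a{sr}\Big)\,da=(1+o(1))\,Q(r)\,\nu_{s_0}(da),\tag{16}$$
uniformly on compact sets.

**Achievability for $s_0<\infty$.** Fix a pairing $\Gamma$ for $s_0$. Give $U=(a,b,m)$ the measure $(1-o(1))Q(r)\Gamma$. Given $U$, let $X$ be one of the two candidates, with probabilities $m$ and $1-m$. By (16), the $o(1)$ can be chosen so that the resulting measure on $X$ is at most $P_X$. The remainder of $P_X$ is discarded as above.

Put $\lambda=e^{-(a+b)/2}$ and $B=\operatorname{sign}X$. Given $U$, choose a binary $V$ whose posterior $m'=\Pr(B=1|U,V)$ attains the minimum in $g_\lambda(m)$. Given $U$, the sign determines $X$. Applying Lemma 4 with and without conditioning on $V$ gives
$$\Delta(V|U=u)=\theta\big(g_\lambda(m)+o(1)\big)$$
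uniformly in $u$. Integrating and optimizing over $\Gamma$ yields $\liminf C/(p_dQ(r))\ge2\pi\kappa(s_0)$. By Theorem 1 and Lemma 2.2, this also shows that $\kappa\le1$.

**Converse for $s_0<\infty$.** Fix $k>0$ and $\gamma\in(0,\frac12)$, and take any pair $(U,V)$. All error terms below are uniform in this pair.

*Step 1: removing the far tails.* Scale the covering from Lemma 2.2 by $\sqrt s$, so that its intervals have length $2\varepsilon$. Merge all intervals with center in $[-k/\varepsilon,k/\varepsilon]$ into the single set
$$\mathcal S_0=\{x:|x|\le\varepsilon+k/\varepsilon\},$$
which receives weight $\tanh(k/s)$. Draw $J$ from the merged covering as in (8).

Merging does not decrease $\beta$, and now $\beta\ge\tanh(k/s)$ on $\mathcal S_0$. For $t\le k/s$, the term $\ln(1+e^{2t})$ in (9) can therefore be replaced by its minimum with $\ln\coth(k/s)$. Dominated convergence gives
$$I(X;J)\le(\delta_k+o(1))Q(r),\qquad\text{where }\delta_k\to0\text{ as }k\to\infty.$$

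By Lemma 1, values $J\ne\mathcal S_0$ contribute at most zero to $\Delta(V|U,J)$. Put $w(du)=\Pr(U\in du,J=\mathcal S_0)$. Let $P_u$ be the law of $X$, and $\Delta_u$ the value of $\Delta$, conditioned on $U=u$ and $J=\mathcal S_0$. Then (11) gives
$$\Delta(V|U)\le\theta(\delta_k+o(1))Q(r)+\int\Delta_u\,w(du),\qquad\int P_u\,w(du)\le P_X.\tag{17}$$

*Step 2: removing the center.* Put $k'=k+2\ln(2/\gamma)$, and define the edges of $\mathcal S_0$ by
$$\mathcal E=\{\pm(\varepsilon+a/\varepsilon):-k'\le a\le k\}.$$
Fix $u$ and work under the corresponding conditional law. If $P_u(\mathcal E)=0$, then $\Delta_u\le0$ by Lemma 1. Otherwise let $B=\operatorname{sign}X$ on $\mathcal E$. Off $\mathcal E$, let $B$ be a fresh coin, distributed like $\operatorname{sign}X$ given $\mathcal E$.

Given $B$, the response lies in an interval of half-length $\varepsilon-\ln(2/\gamma)/\varepsilon$. By (7), the value of $\omega$ at this half-length is at least $\theta/\gamma$ for small $\theta$. Lemma 1 and (10) imply
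$$\theta I(V;X)=\theta I(V;B)+\theta I(V;X|B)\le\theta I(V;B)+\gamma I(V;X|Y).$$
The variable $B$ is independent of $1_{\mathcal E}$, and off $\mathcal E$ it is independent of $V$. Hence $I(V;B)\le P_u(\mathcal E)I(V;B|\mathcal E)$. Applying (10) with $T=1_{\mathcal E}$ gives
$$\Delta_u\le P_u(\mathcal E)\big[\theta I(V;B|\mathcal E)-(1-\gamma)I(V;X|Y,\mathcal E)\big].\tag{18}$$

*Step 3: the edges.* Only values $u$ with a positive bracket in (18) matter. Fix one, and condition everything on $\mathcal E$. Positivity implies $I(V;X|Y)\le2\theta$ and $m:=\Pr(B=1)\in(0,1)$. Each edge has length tending to zero, so Lemma 1 and (10) give $I(V;X|B)\le4\theta$ for small $\theta$.

Put $A_\pm=\mathbb E[e^{-a}|B=\pm1]$, $\lambda=\sqrt{A_+A_-}$ and $m'=\Pr(B=1|V)$. Let $M'_\pm$ be the quantities of Lemma 4 under the law conditioned on $V$. Pinsker's inequality, applied to $P_{VX}$ and $P_{VB}P_{X|B}$, gives
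$$\mathbb E|M_+'-m'A_+|+\mathbb E|M_-'-(1-m')A_-|\le e^{k'}\sqrt{8\theta}.$$
All these quantities are bounded by $e^{k'}$, so
$$\mathbb E\sqrt{M'_+M'_-}=\lambda\,\mathbb E\sqrt{m'(1-m')}+o(1).$$
Lemma 4 now yields
$$I(V;X|Y)\ge H(B|Y)-H(B|Y,V)=2\theta\lambda\Big(\sqrt{m(1-m)}-\mathbb E\sqrt{m'(1-m')}\Big)+o(\theta).$$
Since $I(V;B)=h_b(m)-\mathbb E\,h_b(m')$, the bracket in (18) is at most $\theta\big(g_{(1-\gamma)\lambda}(m)+o(1)\big)$.

*Step 4: extracting a pairing.* Draw offsets $a$ and $b$ independently from the laws on the right and left edge. Then $\mathbb E\,e^{-(a+b)/2}\le\lambda$. Since $g$ is convex and nonincreasing in its parameter,
$$g_{(1-\gamma)\lambda}(m)\le\mathbb E\,g_{(1-\gamma)e^{-(a+b)/2}}(m).$$
Integrate the law of $(a,b,m)$ against $P_u(\mathcal E)\,w(du)/Q(r)$ over the values $u$ of Step 3. By (16) and (17), the resulting measure has bounded mass and meets the marginal constraints of Definition 2 up to a factor $1+o(1)$.

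Shifting both offsets by $-\ln(1-\gamma)$ absorbs the factor $1-\gamma$ and multiplies the marginal bounds by $(1-\gamma)^{-1/s_0}$. Hence
$$\limsup\frac{C}{p_dQ(r)}\le\delta_k+2\pi(1-\gamma)^{-1/s_0}\kappa(s_0).$$
Letting $\gamma\to0$ and $k\to\infty$ completes the converse.

**The constant.** For $|t|\le\tau$ take $a=\tau+st$, $b=\tau-st$ and $m=e^{-t}/(e^t+e^{-t})$, with mass $e^{-\tau/s}(e^t+e^{-t})\,dt$. This is a pairing. Since $g_\lambda\ge\psi_\lambda$, its value is at least $e^{-\tau/s}$ times the integral in (15) with $\ell=\tau$. From (4) and $\operatorname{Ent}(e^t,e^{-t})\le2(1+|t|)e^{-|t|}$, that integral is at least $2\pi-8(\tau+1)e^{-\tau}$. This proves (14).

Finally, (7) gives $e^{-\varepsilon^2/2}\sim\theta\sqrt{4L/\pi}$. Inserting this into $2\pi Q(r)\sim\sqrt{2\pi s}\,\varepsilon^{-1}e^{-\varepsilon^2/(2s)}$ gives (1). ∎

**Remark 3.** Taking $\tau=\ln s$ in (14) gives $\kappa(s)=1-O(\ln s/s)$. For the foil of [MH25] we have $s\approx301.8$, and $\tau=8$ gives $\kappa\ge0.97$. Formula (1) describes the range $L\gg s$, so it matters mainly for noisy PUFs. For this foil, realistic holes fall in the range $L\ll s$ of Corollary 1.

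## 7 Comparison with Other Key Generation Schemes

### 7.1 Zero Leakage Quantization

With $S$ and $W$ as in (2), define
$$R_{\rm ZL}=\alpha\,\sup\big[\theta H(S)-H(S|Y,W)\big],$$
where the supremum is over all input quantizers with any finite number of levels. This is the rate obtained by publishing $W^n$, reconciling $S^n$ with soft decisions and hashing it. It is at least the rate (3) for every quantizer.

**Theorem 4.** *For fixed $s$ and $\theta\to0$, we have $R_{\rm ZL}\le p_d\,\theta^{4/s-o(1)}$. Hence $R_{\rm ZL}/C\le\theta^{3/s-o(1)}$.*

*Proof.* Fix $\gamma\in(0,1)$, and condition on $W=w$ with $w\in[\frac13,\frac23]$. Then $X$ takes the sibling value $x_j$ with probability $p_j$, so its entropy is $H(S)$. By (2),
$$\sum_{i\ge j}p_i\le3\Big((1-w)p_j+\sum_{i>j}p_i\Big)=3Q(x_j/\sqrt s).$$
The same argument applies to the left tail. Therefore, for every quantizer and all $x>0$,
$$\Pr(|X|\ge x\mid W=w)\le6Q(x/\sqrt s).\tag{19}$$

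Put $\varepsilon'=(1-\gamma)\varepsilon$ and $\ell=2\varepsilon'-3\sqrt s$. Let $M=0$ if $|X|\le\ell$, and $M=\operatorname{sign}(X)\lceil|X|-\ell\rceil$ otherwise. We claim that for small $\theta$, conditioned on any value of $M$,
$$H(X|Y)\ge3\theta H(X).\tag{20}$$
For $M\ne0$, this follows from Lemma 1 with $V=X$ and $a=\frac12$.

Now condition on $M=0$, and let $c=\Pr(|X|>3\sqrt s)$. By (19), $c<0.01$. Let $B=\operatorname{sign}X$ if $|X|>3\sqrt s$, and let $B$ be a fair coin otherwise. Then $I(X;B)\le c\ln2$. Given $B$, every point with $|x|>3\sqrt s$ has probability at most $2c/(1-c)<\frac12$, so $H(X|B)\ge c\ln2$. It follows that $H(X)\le2H(X|B)$.

Given $B$, the response lies in an interval of length $2\varepsilon'$. Thus
$$H(X|Y)\ge\omega(\varepsilon')H(X|B)\ge\tfrac12\omega(\varepsilon')H(X).$$
Since $\omega(\varepsilon')/\theta\to\infty$, this proves (20).

Averaging (20) over $M$ gives $H(S|Y,W=w)\ge3\theta\big(H(S)-H(M|W=w)\big)$. Integrating over $w\in[\frac13,\frac23]$ yields
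$$\theta H(S)-H(S|Y,W)\le\theta\sup_{1/3\le w\le2/3}H(M|W=w).$$
By (19) and (7),
$$\mathbb E\big[|M|\,\big|\,W=w\big]\le6\sum_{i\ge0}Q\big((\ell+i)/\sqrt s\big)=\theta^{4(1-\gamma)^2/s+o(1)}.$$
Apply (5) and let $\gamma\to0$. The second claim follows from (1). ∎

The loss has a simple cause. By (19), zero leakage leaves most of the probability near the origin for a constant fraction of the helper data values. A reliably distinguishable sibling must then lie about $2\varepsilon$ from the origin. The optimal scheme discards the center and uses the much more frequent responses near $\pm\varepsilon$.

### 7.2 Two-Way Communication

A PUF cannot send messages from reconstruction back to enrollment. To measure the cost of this restriction, let $C_\leftrightarrow$ be the key capacity when $F$ in Definition 1 is the transcript of an interactive public discussion.

We use the intrinsic information bound [AC93, MW99]: $C_\leftrightarrow\le I(X;Y|J)$ for every $J$ generated from $Z$. Reweighting the erasure event towards a product distribution is an idea from [MW99, GGK20]. Publishing magnitudes and keeping the reliable signs is the postselection method of [SRLL02].

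**Theorem 5.** *For fixed $s$ and $\theta\to0$,*
$$C_\leftrightarrow=p_d\,\theta^{\zeta+o(1)},\qquad\zeta=\frac{\sqrt{1+1/s}-1}{2}<\frac1{4s}.$$

*Proof.* Put $x=X/\sqrt s$ and $y=Y/\sqrt{1+s}$. Their correlation is $\rho=\sqrt{s/(1+s)}$, and $\zeta=(1-\rho)/(2\rho)$. Let $f$ be their joint density, and put $\xi=\rho xy/(1-\rho^2)$. Then $e^{-\xi}f$ is $\sqrt{1-\rho^2}$ times the density of two independent $\mathcal N(0,1-\rho^2)$ variables.

*Achievability.* Fix $\gamma>0$ and choose $a>0$ with $2\rho a^2/(1-\rho^2)=(1+\gamma)L$. The parties publish $|x|$ and $|y|$ and keep a cell if both lie in $[a,a+1]$. This happens with probability at least
$$\exp\big(-a^2/(1+\rho)-O(a)\big)=\theta^{(1+\gamma)\zeta+o(1)}.$$
Given the magnitudes, the signs in a kept cell are uniform and disagree with probability $1/(1+e^{2|\xi|})\le\theta^{1+\gamma}$. Binning and hashing as in Lemma 3 yield at least $p_d\ln2-\alpha h_b(\theta^{1+\gamma})\sim p_d\ln2$ per kept cell. Now let $\gamma\to0$.

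*Converse.* Let $t(x,y)$ be $\sqrt\theta e^{-\xi}$ clipped to $[\theta,1]$. Obtain $J$ by replacing an observation $Z=(X,Y)$ with an erasure with probability $(t-\theta)/(1-\theta)$. Given $(x,y)$, the total erasure probability is then $\alpha t$. Every other value of $J$ reveals $Y$ and contributes nothing to $I(X;Y|J)$.

Mutual information is at most the divergence from any product distribution. Comparing $tf$ with the product function $f_0=\sqrt\theta e^{-\xi}f$, and using $u\ln(u/v)-u+v\ge0$ for their total masses, gives
$$I(X;Y|J)\le\alpha\iint\Big(tf\ln\frac{tf}{f_0}-tf+f_0\Big)\,dx\,dy.$$
The integrand vanishes where $|\xi|\le L/2$. Two regions remain.

- Where $\xi>L/2$, the integrand is at most $\theta(\xi-L/2)f$. Under $f$, the inequality $4xy\le(x+y)^2$ gives $\xi\le G^2/(4\zeta)$ for a standard Gaussian $G$. This region contributes $O(\theta^{1+\zeta})$.
- Where $\xi<-L/2$, the integrand is at most $f_0$. Under the normalization of $f_0$, the inequality $-4xy\le(x-y)^2$ gives $-\xi\le\rho G^2/2$. This region contributes at most $\theta^{1/2+1/(2\rho)}=\theta^{1+\zeta}$.

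Hence $C_\leftrightarrow=O(p_d\theta^\zeta)$. ∎

## 8 Summary and Outlook

For Gaussian foil PUFs with independent erasures, we determined the key capacity against the analog attacker in the limit of small holes. Up to a vanishing error, a destroyed cell is worth the $\varepsilon$-entropy of its response, at an accuracy that becomes coarser as the hole shrinks. At fixed SNR, its value decays with exponent $1/s$ under the best helper data algorithm. The exponent is at least $4/s$ for the zero leakage construction and below $1/(4s)$ with two-way communication.

We have no closed form for $\kappa(s)$, and we have not determined the exact capacity at a fixed hole size. Our results let the number of cells tend to infinity first. They also assume that the hole is independent of the helper data. The scheme of Section 6 publicly discards most cells, so an attacker who can steer the damage onto those cells requires a separate analysis.
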